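\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Which Form of Momentum Accelerates Adaptive SGD?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive learning rate can multiply each gradient before it enters the momentum buffer, or it can multiply the whole buffer. Both forms are in wide use, and \citet{LiO20} argued in favor of the first. We determine which one preserves Nesterov's acceleration, and the answer is the second. With the first form, no choice of step size and momentum parameter beats gradient descent on smooth strongly convex functions. This holds even without noise, with delayed, non-increasing learning rates that change by an arbitrarily small constant factor. The second form is accelerated for every non-increasing sequence of matrix learning rates in a bounded range, and it loses acceleration when they grow too quickly. We then analyze a third form, in which the learning rate sets the friction. It is accelerated for every sequence in a bounded range. The upper bounds hold in high probability, extend to nonconvex functions, and allow the learning rates to depend on the current noise. They involve neither the dimension nor a bound on the gradients or the iterates.
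\end{abstract}

\section{Introduction}
\label{sec:intro}
Most optimizers used in deep learning combine adaptive learning rates with momentum. The purpose of momentum is well understood when the learning rate is constant: on a problem with condition number $\kappa$, it reduces the number of steps from $\kappa$ to $\sqrt\kappa$ \citep{Nesterov04}. Much less is known about whether this gain survives when every coordinate has its own changing learning rate.

The question depends on how the two ingredients are combined. \citet{LiO20} pointed out that there are two ways, which stop being equivalent once the learning rates adapt. In the \emph{inner} form, also called classic, a gradient keeps the learning rate of the step in which it was drawn. In the \emph{outer} form, all past gradients are multiplied by the current learning rate. They preferred the inner form, because the outer one makes the weight of a gradient depend on that gradient's own noise. They also noted that their bound is best when there is no momentum at all. So two problems remained: which form is better, and whether momentum helps for the class of learning rates that they considered.

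We solve both problems for Nesterov's momentum. Fix any $r>1$, and let the learning rates range in $[\eta/r,\eta]$. The table gives the worst-case number of steps on smooth strongly convex functions, after tuning $\eta$ and the momentum parameter. Each entry is tight up to a factor $\ln\kappa$ and a constant depending on $r$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Learning rates & Inner form & Outer form & Friction form\\
\midrule
non-increasing & $\kappa$ & $\sqrt\kappa$ & $\sqrt\kappa$\\
growth at most $1+\nu$ per step, $\nu\le1$ & $\kappa$ & $\sqrt\kappa+\nu\kappa$ & $\sqrt\kappa$\\
arbitrary & $\kappa$ & $\kappa$ & $\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{center}
The explanation is mechanical. A learning rate is an inverse mass. When a mass grows, the inner form preserves the velocity and therefore creates kinetic energy. The outer form preserves the product of mass and velocity, so it loses energy when a mass grows and gains energy when a mass shrinks. The friction form keeps the mass fixed, so a change of learning rate never creates energy.

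\paragraph{Contributions.}
Lemma~\ref{lem:main} is a general high probability analysis of the outer and friction forms, and it needs no delay in the learning rates. From it, Theorem~\ref{thm:sc} obtains the accelerated rate for the last iterate on strongly convex functions, and Theorem~\ref{thm:nc} obtains an accelerated rate on nonconvex functions. Theorem~\ref{thm:inner} shows that Delayed AdaGrad in the inner form has no dimension-free convergence guarantee whenever its parameters would permit acceleration. With the same parameters, the outer form is accelerated (Corollary~\ref{cor:adagrad}). Theorem~\ref{thm:table} proves the table.

\section{Related Work}
\label{sec:rel}

\textbf{Forms of momentum.} Adam and its Nesterov version \citep{Dozat16} use the outer form. LaProp \citep{ZiyinWU20} and ADOPT \citep{Taniguchi24} move the learning rate inside the buffer, to improve stability or to remove bias. Adaptive friction coefficients were proposed by \citet{XieWZSS22} and \citet{KaroniRLS26}, so the idea of adapting the friction is not ours. Those works study specific rules, whereas we convert an arbitrary learning rate rule into a friction. We use Nesterov's look-ahead throughout, because Polyak's momentum is not accelerated on smooth strongly convex functions even with a constant learning rate \citep{GoujaudTD25}.

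\textbf{Acceleration with a changing metric.} The usual variable-metric version of Nesterov's method is the inner form. Its analyses restrict how the metric changes, for example by asking that the relative increases be summable in operator norm \citep{BonettiniPR16}; see also \citet{GhanbariS18}. Accelerated variants of AdaGrad typically pay for each change with the diameter of a domain or a bound on the iterates \citep{LevyYC18,KavisLBC19,EneNV21}. \citet{YuCX26} design deterministic accelerated methods whose Adam-like preconditioner is tailored to a Lyapunov function. We know of no earlier accelerated guarantee for general non-increasing, or arbitrary, matrix learning rates on an unbounded domain. We also know of no earlier separation of the two standard forms in terms of acceleration.

\textbf{High probability and nonconvex bounds.} The bounds of \citet{LiO20} were improved and extended by \citet{KavisLC22}, \citet{LiuNNEN23}, \citet{AttiaK23} and \citet{HongL24}, among others. These nonconvex rates are not accelerated. \citet{GuoXYJY21} showed that heavy momentum gives the usual nonconvex rate, in expectation, for learning rates bounded above and below.

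Our upper bounds use several known tools. The energy of the outer form, together with a slow-growth condition on the learning rates, appears in \citet{BarakatB20}. Adding a small cross term to an energy is classical in the study of damped oscillators. The Moreau envelope was used as a stationarity measure by \citet{DavisD19}, and for momentum methods by \citet{MaiJ20}. We control tails through a recursion for the moment generating function, as do \citet{HarveyLPR19} and \citet{LiuNNEN23}.

\section{Problem Set-Up}
\label{sec:def}

\paragraph{Notation.}
Norms without a subscript are Euclidean, and $\preceq$ is the semidefinite order. The expectation conditional on the samples $\xi_1,\dots,\xi_t$ is $\E_t$. The momentum parameter is $\mu\in[0,1)$, and $\gamma=1-\mu$.

\paragraph{Assumptions.}
We minimize $f:\R^d\to\R$, whose infimum $f^\star$ is finite. We write $F(x)=f(x)-f^\star$, and $\Delta>0$ is an upper bound on $F(x_1)$.
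\begin{itemize}
\item[(\textbf{A})] $\nabla f$ is $M$-Lipschitz, and $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in[0,M]$.
\end{itemize}
Every $M$-smooth function satisfies (\textbf{A}) with $\ell=M$. When $f$ is $\lambda$-strongly convex, we take $\ell=0$, call its minimizer $x^\star$, and put $\kappa=M/\lambda$.

At step $t$ the oracle returns $g_t=g(x_t,\xi_t)$. The noise $\epsilon_t=g_t-\nabla f(x_t)$ satisfies the two conditions used by \citet{LiO20}:
\begin{itemize}
\item[(\textbf{B1})] $\E_{t-1}[\epsilon_t]=0$.
\item[(\textbf{B2})] $\E_{t-1}[\exp(\|\epsilon_t\|^2/\sigma^2)]\le e$.
\end{itemize}
Bounds for exact gradients follow by letting $\sigma\to0$.

\section{A General Analysis for Three Forms of Momentum}
\label{sec:main}
The learning rate at step $t$ is a symmetric positive definite matrix $H_t$. Coordinate-wise learning rates are the diagonal case.

\paragraph{Three places for the learning rate.}
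Fix a nominal step size $\eta>0$ and start from $p_0=0$. We compare the updates
\begin{align}
p_t&=\mu(p_{t-1}+H_tg_t), & x_{t+1}&=x_t-H_tg_t-p_t, \tag{inner}\\
p_t&=\mu(p_{t-1}+g_t), & x_{t+1}&=x_t-H_t(g_t+p_t), \tag{outer}\\
p_t&=(I-\gamma\eta H_t^{-1})(p_{t-1}+g_t), & x_{t+1}&=x_t-\eta(g_t+p_t). \tag{friction}
\end{align}
If $H_t=\eta I$ for all $t$, each of them is Nesterov's method. They also give the learning rate the same meaning: for a constant gradient $g$ and a constant $H$, the stationary step of each is $-Hg/\gamma$. Each stores one buffer, and for diagonal $H_t$ a step costs $O(d)$ operations.

\paragraph{Assumptions on learning rates.}
We allow $H_t$ to be any function of $\xi_1,\dots,\xi_t$, \emph{including the current sample}. Matrices of different steps need not commute. We use two conditions:
\begin{itemize}
\item[(\textbf{C0})] $(\eta/r)I\preceq H_t\preceq\eta I$ for all $t$, where $r\ge1$.
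\item[(\textbf{C1}$_\nu$)] $H_{t+1}\preceq(1+\nu)H_t$ for all $t$.
\end{itemize}
AdaGrad satisfies (\textbf{C1}$_0$). RMSProp with parameter $\beta_2$ satisfies (\textbf{C1}$_\nu$) with $1+\nu=\beta_2^{-1/2}$. We call a run \emph{admissible} if (\textbf{C0}) holds and either
\begin{itemize}
\item it uses the outer form and (\textbf{C1}$_\nu$) holds with $\nu\le\gamma/4$, or
\item it uses the friction form and $r\gamma\le1$.
\end{itemize}
In the second case, nothing is assumed about how $H_t$ changes.

\paragraph{High probability guarantee.}
The usual descent argument produces the term $\ip{\nabla f(x_t)}{H_t\epsilon_t}$, which is biased unless $H_t$ is delayed. We expand $f$ around $x_{t+1}$ and add the kinetic energy. In the outer form, the leading noise term is then $\ip{\epsilon_{t+1}}{H_tp_t}$. This is a martingale difference however $H_t$ depends on the earlier samples. So the dependence that concerned \citet{LiO20} causes no difficulty here.

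\paragraph{Main result.}
To treat convex and nonconvex functions together, we measure progress along a vector field. A \emph{test field} is a $1$-Lipschitz map $w:\R^d\to\R^d$, together with a function $G\ge0$ and a number $a>0$, such that for all $x$
\begin{equation}
\label{eq:field}
\ip{\nabla f(x)}{w(x)}\ge G(x)+\frac a2\|w(x)\|^2,\qquad F(x)\ge\frac a2\|w(x)\|^2 .
\end{equation}
Put $\omega=1$ if $w(x)=x-x^\star$, and $\omega=\sqrt r$ otherwise.

\begin{lemma}
\label{lem:main}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}), and consider an admissible run with $\eta\le\frac1{8M}$ and $32\ell\eta\le\gamma$. Given a test field, let
\[
\theta=\min\Big\{\frac{\gamma}{24\omega},\ \frac{a\eta}{20r\gamma}\Big\},\qquad k=\frac{\gamma}{48\eta\sigma^2}.
\]
There are adapted random variables $U_t$ and $R_t$, with $U_0=2\Delta$ and $R_0=0$, such that
\begin{equation}
\label{eq:mgf}
\E_t\big[e^{kU_{t+1}}\big]\le e^{k(U_t-R_t+9\eta\sigma^2)}\qquad\text{for all }t\ge0 .
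\end{equation}
For $t\ge1$ they satisfy $U_t\ge\frac12F(x_t)$ and $R_t\ge\frac{\theta a}4\|w(x_t)\|^2$. If $G=F$, they also satisfy $R_t\ge\frac\theta2U_t$.
\end{lemma}
All proofs are in the Appendix.

\subsection{Acceleration on Strongly Convex Functions}
\label{ssec:sc}
The first application uses $w(x)=x-x^\star$.

\begin{theorem}
\label{thm:sc}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}) and that $f$ is $\lambda$-strongly convex. Consider an admissible run with $\eta\le\frac1{8M}$, and let $\theta=\min\{\frac\gamma{24},\frac{\lambda\eta}{20r\gamma}\}$. For any $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F(x_{T+1})\le4\Delta e^{-\theta T/2}+\frac{36\eta\sigma^2}\theta+\frac{96\eta\sigma^2}\gamma\ln\frac1\delta .
\]
In particular, let $L=\ln(e+\frac{\lambda\Delta T}{r\sigma^2})$, $\gamma=\min\{\frac1{\sqrt{8r\kappa}},\frac{48L}T\}$ and $\eta=\frac{r\gamma^2}\lambda$. Then the bound is
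\[
F(x_{T+1})\le4\Delta\exp\Big(-\frac T{136\sqrt{r\kappa}}\Big)+O\Big(\frac{r\sigma^2L\ln(e/\delta)}{\lambda T}\Big).
\]
\end{theorem}
Under (\textbf{C0}), this tuning is admissible for the outer form with any non-increasing learning rates. It is admissible for the friction form with any learning rates if $r\le8\kappa$. For constant $r$, the bound is the optimal one for this class \citep{GhadimiL13}, up to the logarithms in the noise term.

\paragraph{Benefit of a good preconditioner.}
The outer form is invariant under linear changes of variables. So for this form $M$, $\lambda$, $\eta$, $r$ and $\sigma$ can be measured in any Euclidean norm and its dual, and the update does not involve that norm. If the matrices $H_t$ improve the conditioning, the rate depends on the square root of the improved condition number.

\subsection{Acceleration on Nonconvex Functions}
\label{ssec:nc}
For $\ell>0$, let $\hat x$ minimize $y\mapsto f(y)+\ell\|y-x\|^2$. The minimum value is the Moreau envelope $f_\ell(x)$, and
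\[
\nabla f_\ell(x)=2\ell(x-\hat x)=\nabla f(\hat x).
\]
Thus $\nabla f_\ell(x)$ is small when $x$ is close to a point with a small gradient. The second application uses $w(x)=x-\hat x$.

\begin{theorem}
\label{thm:nc}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}, \textbf{C0}) with $\ell>0$. Set
\[
\eta=\min\Big\{\frac1{8M},\ \frac1{1024r\ell},\ \frac\Delta{\sigma^2T}\Big\},\qquad\gamma=\sqrt{\ell\eta/r}.
\]
Run either the friction form, or the outer form under (\textbf{C1}$_\nu$) with $\nu\le\gamma/4$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\|\nabla f_\ell(x_t)\|^2=O\bigg(r^{3/2}\Big(\frac{\sqrt{\ell M}\,\Delta}T+\sigma\sqrt{\frac{\ell\Delta}T}+\frac{\sigma^2\ln(1/\delta)}T\Big)\bigg).
\]
\end{theorem}

\paragraph{Dependency on $\mu$.}
For $\ell=M$ we have $\|\nabla f(x)\|\le\frac32\|\nabla f_\ell(x)\|$. The theorem then bounds the gradients themselves, under the assumptions of \citet{LiO20} on the function and the noise, with no factor $d$ or $\ln T$. For $\ell\ll M$, the term $M\Delta/T$ of gradient descent improves to $\sqrt{\ell M}\Delta/T$. This is the order reached by nested proximal schemes with a fixed metric \citep{CarmonDHS18}. Here it comes from a single loop with $\mu$ close to one.

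\subsection{Delayed AdaGrad with Momentum}
\label{ssec:adagrad}
We now turn to the inner form. For $\alpha,\beta>0$ and $r\in(1,\infty]$, take the diagonal learning rates
\begin{equation}
\label{eq:adagrad}
(H_t)_{ii}=\max\bigg\{\frac\alpha{\sqrt{\beta+\sum_{s<t}g_{s,i}^2}},\ \frac\eta r\bigg\},\qquad\eta=\frac\alpha{\sqrt\beta}.
\end{equation}
They are non-increasing and delayed, which are the two assumptions of \citet{LiO20}. For finite $r$ they satisfy (\textbf{C0}). For $r=\infty$ they are exactly the learning rates of Delayed AdaGrad.

\begin{theorem}
\label{thm:inner}
For every $r\in(1,\infty]$ there is a constant $C_r$ with the following property. Let $0<\lambda\le M$, $\eta\le2/M$ and
\begin{equation}
\label{eq:regime}
\max\{\gamma,1/\kappa\}\le\eta M/C_r .
\end{equation}
Then for every $T$ there is an $M$-smooth, $\lambda$-strongly convex $f:\R^T\to\R$ on which the inner form, with learning rates \eqref{eq:adagrad}, exact gradients and $x_1=0$, satisfies
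\[
\min_{1\le t\le T}\|\nabla f(x_t)\|\ge\tfrac12\|\nabla f(x_1)\|>0 .
\]
Moreover, $F(x_1)\le C_0\beta/M$ for a universal constant $C_0$, and $\|\nabla f(x_1)\|$ does not depend on $T$.
\end{theorem}
The function is a row of balls, one per coordinate, in which each ball can push the next one, as in Newton's cradle. A ball is accelerated while its learning rate is still large, and it is slowed down after its learning rate has dropped. So it passes on more energy than it received. The surplus pays for the friction, and the pulse travels along the whole row.

\begin{corollary}[Delayed AdaGrad in the two forms]
\label{cor:adagrad}
Use Delayed AdaGrad with $\alpha/\sqrt\beta=\frac1{8M}$, $\gamma=\frac1{\sqrt{8\kappa}}$ and exact gradients. On every $M$-smooth, $\lambda$-strongly convex function, in any dimension, the outer form satisfies
\[
F(x_{T+1})\le4\Delta\exp\Big(-\frac T{136(1+128M\Delta/\beta)\sqrt\kappa}\Big).
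\]
For large $\kappa$ these parameters satisfy \eqref{eq:regime}. On the functions of Theorem~\ref{thm:inner}, the outer form therefore converges at rate $e^{-\Omega(T/\sqrt\kappa)}$, while the inner form does not reduce the gradient norm below half its initial value.
\end{corollary}
The corollary does not assume (\textbf{C0}), which follows here from the decrease of the energy. There is no conflict with the convergence theorem of \citet{LiO20}. That theorem concerns Polyak's momentum with $\eta=O(\gamma^2/M)$, a step size too small for acceleration.

\subsection{The Complexity of the Three Forms}
\label{ssec:table}
Fix a form, the parameters $\eta$ and $\mu$, and use exact gradients. Let $T(\eta,\mu)$ be the least $T$, possibly infinite, such that
\[
\|\nabla f(x_t)\|\le\tfrac14\|\nabla f(x_1)\|\qquad\text{for all }t\ge T .
\]
We require this in every dimension, for every $M$-smooth, $\lambda$-strongly convex $f$, every $x_1$, and all learning rates satisfying (\textbf{C0}, \textbf{C1}$_\nu$). Let $T^\star$ be the infimum of $T(\eta,\mu)$ over $\mu\in[0,1)$ and $\eta\le2/M$. Larger step sizes are already unstable on $Mx^2/2$.

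\begin{theorem}
\label{thm:table}
Let $1<r<\infty$, $\kappa\ge\max\{r,2\}$ and $\nu\in[0,\infty]$. Then
\[
T^\star_{\rm inner}=\tilde\Theta(\kappa),\qquad
T^\star_{\rm outer}=\tilde\Theta\big(\sqrt\kappa+\min\{\nu,1\}\kappa\big),\qquad
T^\star_{\rm friction}=\tilde\Theta(\sqrt\kappa),
\]
where $\tilde\Theta$ hides constants that depend only on $r$, and a factor $\ln\kappa$ in the upper bounds.
\end{theorem}

\paragraph{The growth condition.}
The outer form tolerates arbitrarily abrupt decreases of the learning rates within their range. It keeps full acceleration under increases only up to a relative size of about $1/\sqrt\kappa$ per step. So the condition $\nu\le\gamma/4$ in Lemma~\ref{lem:main} has the right order. For RMSProp learning rates it reads $1-\beta_2=O(1-\mu)$.

\section{Conclusion and Future Work}
Whether adaptive SGD keeps Nesterov's acceleration is decided by where the learning rate enters. The inner form loses it even for delayed, non-increasing learning rates. The outer form keeps it as long as the learning rates grow slowly, and the friction form keeps it for all learning rates in a bounded range. The last two statements hold in high probability without any delay.

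The results have three main limitations. First, the optimal tunings in Theorems~\ref{thm:sc} and~\ref{thm:nc} use $\sigma$, so they lack the adaptivity to noise of \citet{LiO20}. Second, the lower bounds concern a constant momentum parameter, and we do not know whether a schedule can repair the inner form. Third, the example in Theorem~\ref{thm:inner} uses a dimension that grows with $T$, and its constants are large. It does not tell us how often the effect occurs in training.

\newpage
\appendix
\section{Appendix}

\subsection{Details of Section~\ref{sec:main}}
We use two known facts. First, if $\phi$ is convex and $\nabla\phi$ is $L$-Lipschitz, then \citep[Theorem 2.1.5]{Nesterov04}
\begin{equation}
\label{eq:interp}
\phi(x)\ge\phi(y)+\ip{\nabla\phi(y)}{x-y}+\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2 .
\end{equation}
Second, under (\textbf{B1}, \textbf{B2}), for every $v$ determined by $\xi_1,\dots,\xi_t$ and every $c\in[0,1]$ \citep[proof of Lemma 1]{LiO20},
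\begin{equation}
\label{eq:subg}
\E_t\big[e^{\ip v{\epsilon_{t+1}}}\big]\le e^{\frac34\sigma^2\|v\|^2},\qquad\E_t\big[e^{c\|\epsilon_{t+1}\|^2/\sigma^2}\big]\le e^c .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $B_t=H_t$ for the outer form and $B_t=\eta I$ for the friction form. With $\Gamma_t=\gamma B_tH_t^{-1}$, both updates read
\[
m_t=p_{t-1}+g_t,\qquad p_t=(I-\Gamma_t)m_t,\qquad s_t:=x_{t+1}-x_t=-B_t(g_t+p_t).
\]
In each case one of $B_t,\Gamma_t$ is a multiple of the identity, so they commute. Admissibility gives
\[
\gamma I\preceq\Gamma_t\preceq I,\qquad\frac\eta rI\preceq B_t\preceq\eta I,\qquad\Big(1-\frac\gamma4\Big)B_{t+1}\preceq B_t,\qquad\Gamma_tB_t^{-1}\preceq\frac{\gamma r}\eta I .
\]
Write $\ip uv_t=u^\top B_tv$, with norm $\|\cdot\|_t$, and let $D_t=m_t^\top B_t\Gamma_tm_t$. Then
\begin{equation}
\label{eq:D}
\|p_t\|_t^2\le\|m_t\|_t^2-D_t,\qquad\|m_t\|_t^2\le D_t/\gamma .
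\end{equation}
We abbreviate $\nabla f(x_t),F(x_t),G(x_t),w(x_t)$ to $\nabla_t,F_t,G_t,w_t$.

\emph{Step 1: the energy.} Define $E_t=F_t+\frac12(1-\frac\gamma4)\|m_t\|_t^2$ and $q_t=\nabla_{t+1}-\nabla_t$. Apply \eqref{eq:interp} to $f+\frac\ell2\|\cdot\|^2$ with $L=2M$, and use $\|q_t+\ell s_t\|^2\ge\frac12\|q_t\|^2-\ell^2\|s_t\|^2$. Since $\ell\le M$ and $\eta\le\frac1{8M}$,
\[
F_{t+1}\le F_t+\ip{\nabla_{t+1}}{s_t}-\frac{\|q_t\|^2}{8M}+\ell\|s_t\|^2\le F_t-\ip{\nabla_{t+1}}{\nabla_t+\epsilon_t+p_t}_t-\|q_t\|_t^2+\ell\|s_t\|^2 .
\]
Also, $E_{t+1}\le F_{t+1}+\frac12\|p_t+\nabla_{t+1}+\epsilon_{t+1}\|_t^2$. Expanding the square, the terms $\ip{\nabla_{t+1}}{p_t}_t$ cancel, and
\begin{align*}
E_{t+1}\le{}&F_t+\tfrac12\|p_t\|_t^2+\ip{p_t}{\epsilon_{t+1}}_t+\ell\|s_t\|^2\\
&-\tfrac12\|\nabla_t\|_t^2-\tfrac12\|q_t\|_t^2+\ip{\nabla_t+q_t}{\epsilon_{t+1}-\epsilon_t}_t+\tfrac12\|\epsilon_{t+1}\|_t^2 .
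\end{align*}
By Young's inequality and $\|g_t\|_t^2\le2\|\nabla_t\|_t^2+2\|\epsilon_t\|_t^2$, the second line is at most
\[
-\tfrac14\|\nabla_t\|_t^2+\tfrac32\|\epsilon_{t+1}-\epsilon_t\|_t^2+\tfrac12\|\epsilon_{t+1}\|_t^2\le-\tfrac18\|g_t\|_t^2+4\eta\big(\|\epsilon_t\|^2+\|\epsilon_{t+1}\|^2\big).
\]
By \eqref{eq:D} and $32\ell\eta\le\gamma$,
\[
F_t+\tfrac12\|p_t\|_t^2\le E_t-\tfrac38D_t,\qquad\ell\|s_t\|^2\le2\ell\eta\big(\|g_t\|_t^2+\|p_t\|_t^2\big)\le\tfrac1{16}\big(\|g_t\|_t^2+D_t\big).
\]
Therefore
\begin{equation}
\label{eq:energy}
E_{t+1}\le E_t-\tfrac5{16}D_t-\tfrac1{16}\|g_t\|_t^2+\ip{p_t}{\epsilon_{t+1}}_t+4\eta\big(\|\epsilon_t\|^2+\|\epsilon_{t+1}\|^2\big).
\end{equation}
For the outer form, this step did not use the lower bound in (\textbf{C0}).

\emph{Step 2: the cross term.} Let $X_t=\ip{m_t}{w_t}$. Since $m_{t+1}=p_t+g_{t+1}$,
\[
X_{t+1}=X_t-\ip{\Gamma_tm_t}{w_t}+\ip{p_t}{w_{t+1}-w_t}+\ip{\nabla_{t+1}+\epsilon_{t+1}}{w_{t+1}}.
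\]
Young's inequality and $\theta\le\frac{a\eta}{20r\gamma}$ give
\[
\theta\ip{\Gamma_tm_t}{w_t}\le\tfrac1{16}D_t+4\theta^2w_t^\top\Gamma_tB_t^{-1}w_t\le\tfrac1{16}D_t+\tfrac{\theta a}5\|w_t\|^2 .
\]
Next, $|\ip{p_t}{w_{t+1}-w_t}|\le\omega\|p_t\|_t\|g_t+p_t\|_t$. For $w(x)=x-x^\star$ this is the Cauchy--Schwarz inequality. In general it follows from $\|p_t\|\le\sqrt{r/\eta}\,\|p_t\|_t$ and $\|s_t\|\le\sqrt\eta\,\|g_t+p_t\|_t$. Since $\theta\omega\le\gamma/24$,
\[
\theta|\ip{p_t}{w_{t+1}-w_t}|\le\tfrac\gamma{24}\big(\tfrac32\|p_t\|_t^2+\tfrac12\|g_t\|_t^2\big)\le\tfrac1{16}D_t+\tfrac1{48}\|g_t\|_t^2 .
\]
For $t\ge1$ define
\begin{align*}
U_t&=E_t-\theta X_t+\theta G_t+\tfrac{9\theta a}{20}\|w_t\|^2+5\eta\|\epsilon_t\|^2,\\
R_t&=\tfrac18D_t+\theta G_t+\tfrac{\theta a}4\|w_t\|^2+\eta\|\epsilon_t\|^2 .
\end{align*}
Combine the bounds of this step with \eqref{eq:energy} and with \eqref{eq:field} at $x_{t+1}$. With $v_t=B_tp_t-\theta w_{t+1}$, we get
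\begin{equation}
\label{eq:step}
U_{t+1}\le U_t-R_t-\tfrac1{16}D_t-\tfrac{\theta a}{20}\|w_{t+1}\|^2+\ip{v_t}{\epsilon_{t+1}}+9\eta\|\epsilon_{t+1}\|^2 .
\end{equation}
This also holds for $t=0$, with $D_0=0$ and $v_0=-\theta w_1$. Indeed, $m_1=g_1$ and $\|\nabla_1\|^2\le2M\Delta$, so $E_1\le2\Delta+\eta\|\epsilon_1\|^2$, and \eqref{eq:field} bounds $-\theta X_1$.

\emph{Step 3: the noise.} In \eqref{eq:step}, everything on the right except $\epsilon_{t+1}$ is determined by $\xi_1,\dots,\xi_t$. Since $18k\eta\sigma^2\le1$, the Cauchy--Schwarz inequality and \eqref{eq:subg} give
\[
\E_t\exp\big(k\ip{v_t}{\epsilon_{t+1}}+9k\eta\|\epsilon_{t+1}\|^2\big)\le\exp\big(\tfrac32k^2\sigma^2\|v_t\|^2+9k\eta\sigma^2\big).
\]
By \eqref{eq:D} and the choice of $k$ and $\theta$,
\[
\tfrac32k\sigma^2\|v_t\|^2\le\frac\gamma{32\eta}\Big(\frac{2\eta D_t}\gamma+2\theta^2\|w_{t+1}\|^2\Big)\le\tfrac1{16}D_t+\tfrac{\theta a}{320}\|w_{t+1}\|^2 .
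\]
The negative terms of \eqref{eq:step} absorb this quantity, which proves \eqref{eq:mgf}.

\emph{Step 4: the remaining claims.} Multiplying the two bounds on $\theta$ gives $\theta^2r/\eta\le a/480$. Hence
\[
\theta|X_t|\le\theta\sqrt{r/\eta}\,\|m_t\|_t\|w_t\|\le\tfrac38\|m_t\|_t^2+\tfrac a{720}\|w_t\|^2 .
\]
As $\frac12(1-\frac\gamma4)\ge\frac38$, the second inequality in \eqref{eq:field} yields $U_t\ge\frac12F_t$. The bound $R_t\ge\frac{\theta a}4\|w_t\|^2$ is immediate. If $G=F$, then
\[
U_t\le2F_t+D_t/\gamma+\tfrac a2\|w_t\|^2+5\eta\|\epsilon_t\|^2 .
\]
Since $\theta\le\gamma/24$, a term-by-term comparison gives $\frac\theta2U_t\le R_t$.
\end{proof}

\subsection{Details of Section~\ref{ssec:sc}}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
By strong convexity, $w(x)=x-x^\star$ is a test field with $G=F$ and $a=\lambda$. Let $\Lambda_t=\frac1k\ln\E[e^{kU_t}]$. Lemma~\ref{lem:main} and Jensen's inequality give
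\[
\Lambda_1\le2\Delta+9\eta\sigma^2,\qquad\Lambda_{t+1}\le(1-\theta/2)\Lambda_t+9\eta\sigma^2\quad(t\ge1).
\]
So $\Lambda_{T+1}\le2\Delta e^{-\theta T/2}+18\eta\sigma^2/\theta$. By Markov's inequality, $U_{T+1}\le\Lambda_{T+1}+\frac1k\ln\frac1\delta$ with probability at least $1-\delta$. The first claim follows from $F_{T+1}\le2U_{T+1}$.

For the stated tuning, $\eta\le\frac1{8M}$, $\theta=\gamma/24$ and $\eta/\gamma\le48rL/(\lambda T)$. The second claim follows from
\[
e^{-\gamma T/48}\le e^{-T/(136\sqrt{r\kappa})}+e^{-L},\qquad\Delta e^{-L}\le\frac{r\sigma^2}{\lambda T}.\qedhere
\]
\end{proof}

\subsection{Details of Section~\ref{ssec:nc}}
\begin{proof}[Proof of Theorem~\ref{thm:nc}]
We first check that $w(x)=x-\hat x$ is a test field with $G=0$ and $a=2\ell$. Recall that $\nabla f(\hat x)=2\ell w(x)$. By (\textbf{A}), $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge-\ell\|x-y\|^2$ for all $x,y$.

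Applied to $\hat x$ and $\hat y$, this gives $2\ip{w(x)-w(y)}{\hat x-\hat y}\ge-\|\hat x-\hat y\|^2$. Hence
\[
\|x-y\|^2=\|(\hat x-\hat y)+(w(x)-w(y))\|^2\ge\|w(x)-w(y)\|^2 .
\]
Applied to $x$ and $\hat x$, it gives $\ip{\nabla f(x)}{w(x)}\ge\ell\|w(x)\|^2$. The definition of $\hat x$ gives $F(x)\ge f(x)-f(\hat x)\ge\ell\|w(x)\|^2$.

The condition $\ell\eta\le\frac1{1024r}$ implies $32\ell\eta\le\gamma$ and $r\gamma\le1$. So Lemma~\ref{lem:main} applies, and we use it with $\omega=\sqrt r$, that is, $\theta=\gamma/(24\sqrt r)$. By \eqref{eq:mgf}, the sequence $\exp\big(k(U_t+\sum_{s<t}R_s-9\eta\sigma^2t)\big)$ is a supermartingale. Since $U_{T+1}\ge0$, Markov's inequality shows that, with probability at least $1-\delta$,
\[
\sum_{t=1}^TR_t\le2\Delta+18\eta\sigma^2T+\frac{48\eta\sigma^2}\gamma\ln\frac1\delta .
\]
Moreover $R_t\ge\frac\theta{8\ell}\|\nabla f_\ell(x_t)\|^2$. Substituting $\theta$ and $\gamma$,
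\[
\frac1T\sum_{t=1}^T\|\nabla f_\ell(x_t)\|^2\le384r\sqrt{\frac\ell\eta}\,\frac\Delta T+3456r\sigma^2\sqrt{\ell\eta}+\frac{9216r^{3/2}\sigma^2}T\ln\frac1\delta .
\]
To finish, use $\eta\le\Delta/(\sigma^2T)$, $\ell\le M$ and $\sqrt{\ell/\eta}\le\sqrt{8\ell M}+32\sqrt r\,\ell+\sigma\sqrt{\ell T/\Delta}$.
\end{proof}

\subsection{Details of Section~\ref{ssec:adagrad}}
\begin{proof}[Proof of Theorem~\ref{thm:inner}]
\emph{Step 1: parameters and scaling.} Put $z=\min\{1,r-1\}$, $c_1=12000/z$ and $\zeta=\eta\lambda$. Choose an even integer $n\in[\frac{c_1}{\eta M},\frac{2c_1}{\eta M}]$, and let $Q=2+4\gamma n^2+20\zeta n^3$. By \eqref{eq:regime} and $\eta M\le2$,
\[
\frac{1+2Q}n=\frac5n+8\gamma n+40\zeta n^2\le\frac z{1200}+\frac{16c_1+160c_1^2}{C_r}.
\]
We take $C_r\ge4$ so large that
\begin{equation}
\label{eq:Q}
1+2Q\le zn/384 .
\end{equation}
In particular, $10\zeta n^2\le\frac12$ and $\kappa\ge2$.

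Let $\rho=\sqrt{\beta z/n}$. We will take $f(x)=\eta\rho^2\Phi(y)$ with $y=x/(\eta\rho)$, so that $\nabla f(x)=\rho\nabla\Phi(y)$. Consider a coordinate of $y$ whose partial derivatives are all zero before some iteration, and count its \emph{age} from $0$ at that iteration. At age $t$, let $y(t)$ be its value and $-u(t)$ its partial derivative. The inner form moves it by
\begin{equation}
\label{eq:coord}
S(t):=y(t+1)-y(t)=e(t)u(t)+\sum_{s=0}^t\mu^{t-s+1}e(s)u(s),
\end{equation}
where $y(0)=0$ and $e(t)=\max\{(1+\frac zn\sum_{s<t}u(s)^2)^{-1/2},\,1/r\}$ is its learning rate divided by $\eta$.

\emph{Step 2: one coordinate under a bounded force.} Suppose that $u(t)=\chi(t)-\zeta y(t)$, where $|\chi(t)|\le1$. We claim that $|y(t)|\le10n^2$ and $|u(t)|\le2$ for all $t\le2n$. If this holds before age $t$, then $|S(s)|\le2(s+2)$ for $s<t$. So $|y(t)|\le t(t+3)\le10n^2$ and $|u(t)|\le\frac32$, which proves the claim. Using $1-\mu^j\le\gamma j$ in \eqref{eq:coord}, we obtain
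\begin{equation}
\label{eq:speed}
\Big|S(t)-\sum_{s=0}^te(s)\chi(s)\Big|\le2+2n(2\gamma n+10\zeta n^2)=Q\qquad\text{for }0\le t<2n .
\end{equation}

\emph{Step 3: the reference trajectory.} Let $\bar y,\bar u,\bar e,\bar S$ be the solution of \eqref{eq:coord} with $\chi(t)=1$ for $0\le t<n$. By Step 2, $\bar u(t)\ge\frac12$. So $\bar y$ is increasing, and $\bar u(t)\le1$. It follows that $\bar e(t)\ge(1+z)^{-1/2}\ge\max\{1/r,1/\sqrt2\}$ for $t\le n$, and the floor $1/r$ has no effect.

On $[0,1]$, the derivative of $(1+x)^{-1/2}$ is at most $-\frac16$. Between ages $n/2$ and $n$, the quantity $\frac zn\sum\bar u(s)^2$ grows by at least $z/8$. Hence
\begin{equation}
\label{eq:drop}
\bar e(s)-\bar e(n)\ge z/48\qquad\text{for }s\le n/2 .
\end{equation}
Let $b=\bar y(n)\le10n^2$. By \eqref{eq:speed} and \eqref{eq:Q}, $\bar S(n-1)\ge n/\sqrt2-Q\ge n/2$. Thus
\begin{equation}
\label{eq:gap}
0\le\bar y(t)\le b-n/2\qquad\text{for }0\le t<n .
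\end{equation}

\emph{Step 4: a coordinate stays ahead of its successor.} Let $y(\cdot)$ be a coordinate as in Step 2, with $\chi(t)=1$ for $t<n$ and arbitrary $\chi(t)\in[-1,1]$ afterwards. We claim that
\begin{equation}
\label{eq:ahead}
y(n+j)-\bar y(j)\ge b\qquad\text{for }0\le j<n .
\end{equation}
This coordinate follows the reference trajectory up to age $n$, and from then on $e(t)\le\bar e(n)$. Applying \eqref{eq:speed} to both trajectories gives $S(n+i)-\bar S(i)\ge W(i)-2Q$ for $0\le i<n$, where
\[
W(i)=\sum_{s=0}^{n-1}\bar e(s)-(i+1)\bar e(n)-\sum_{s=0}^i\bar e(s).
\]
A direct summation, followed by \eqref{eq:drop} and \eqref{eq:Q}, shows that
\[
\frac1n\sum_{i=0}^{n-1}W(i)=\sum_{s=0}^{n-1}\frac sn\big(\bar e(s)-\bar e(n)\big)-\bar e(n)\ge\frac n8\cdot\frac z{48}-1\ge2Q .
\]
Since $W$ is decreasing, its average over any initial segment is also at least $2Q$. Therefore $y(n+j)-\bar y(j)-b\ge\sum_{i<j}(W(i)-2Q)\ge0$.

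\emph{Step 5: the function.} Let $\psi$ be the convex function that vanishes on $(-\infty,-n/2]$, and whose derivative rises linearly from $0$ to $1$ on $[-n/2,0]$ and equals $1$ on $[0,\infty)$. With the constant $y_0=2b$, define on $\R^T$
\[
\Phi(y)=\frac\zeta2\|y\|^2+\sum_{i=1}^T\psi(y_{i-1}-y_i-b).
\]
This function is $\zeta$-strongly convex. It is $(\zeta+8/n)$-smooth, because $\psi'$ is $(2/n)$-Lipschitz and the difference operator has norm at most $2$. So $f$ is $\lambda$-strongly convex, and its smoothness constant is at most $\lambda+8/(\eta n)\le M$.

Write $\phi_i=\psi'(y_{i-1}-y_i-b)\in[0,1]$ and $\phi_{T+1}=0$. Then $-\partial_i\Phi=\phi_i-\phi_{i+1}-\zeta y_i$, which has the form required in Step 2. By \eqref{eq:gap}, $b\ge n/2$. So at $y=0$ we have $\phi_1=1$ and $\phi_i=0$ for $i\ge2$. It follows that $\|\nabla f(x_1)\|=\rho$. Also, since $\Phi\ge0$,
\[
F(x_1)\le\eta\rho^2\psi(b)\le11\eta\rho^2n^2\le22c_1z\beta/M=264000\,\beta/M .
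\]

\emph{Step 6: the pulse never stops.} Divide the iterations into consecutive blocks of length $n$, and let coordinate $i$ have age $0$ at the start of block $i$. We prove by induction on the iteration that, throughout block $i$,
\begin{equation}
\label{eq:invariant}
\phi_i=1\qquad\text{and}\qquad\phi_{i'}=0\text{ for all }i'>i .
\end{equation}
Consider the iteration of block $i$ at which coordinate $i$ has age $j<n$, and suppose that \eqref{eq:invariant} held at all earlier iterations. Then the coordinates after $i$ are still at $0$, and $y_i=\bar y(j)$. By \eqref{eq:gap}, $\phi_{i'}=0$ for all $i'>i$.

If $i=1$, then $y_0-y_1-b=b-\bar y(j)\ge0$, so $\phi_1=1$. If $i\ge2$, then coordinate $i-1$ has age $n+j$, and it had $\chi=1$ during its first $n$ steps. By \eqref{eq:ahead}, $y_{i-1}-y_i\ge b$, whatever the earlier coordinates have done since. So $\phi_i=1$, and the induction is complete.

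At this iteration $-\partial_i\Phi=\bar u(j)\ge\frac12$. The first $T$ iterations meet at most $T$ blocks, so $\|\nabla f(x_t)\|\ge\rho/2$ for all $t\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adagrad}]
For the outer form, \eqref{eq:energy} holds without a lower bound on $H_t$. With exact gradients it gives $\sum_tg_t^\top H_tg_t\le16E_1\le32\Delta$. Fix a coordinate $i$ and let $V_t=\beta+\sum_{s\le t}g_{s,i}^2$. Then
\[
2\alpha\big(\sqrt{V_t}-\sqrt\beta\big)\le\sum_{s\le t}\frac{\alpha g_{s,i}^2}{\sqrt{V_{s-1}}}\le32\Delta .
\]
So (\textbf{C0}) holds with $r=1+16\Delta/(\alpha\sqrt\beta)=1+128M\Delta/\beta$. Since $\gamma^2=\lambda\eta$, Theorem~\ref{thm:sc} applies with $\theta\ge\gamma/(24r)$, which gives the stated rate. On the functions of Theorem~\ref{thm:inner} we can take $\Delta=C_0\beta/M$, so $r$ is a universal constant.
\end{proof}

\subsection{Details of Section~\ref{ssec:table}}
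The lower bound for the outer form uses the classical phenomenon of parametric resonance.

\begin{lemma}
\label{lem:resonance}
For every $r\in(1,\infty)$ there is a constant $C_r'$ with the following property. Let $\eta\le2/M$, $\nu\in(0,1]$, $\kappa\ge C_r'/\nu^2$ and $\gamma\le\min\{\nu,\eta M\}/C_r'$. Then there are $c\in[\lambda,M]$ and deterministic scalar learning rates satisfying (\textbf{C0}, \textbf{C1}$_\nu$) for which the outer form is unbounded on $f(x)=cx^2/2$, starting from $x_1=1$.
\end{lemma}
\begin{proof}
Consider the system $\dot x=-e(s)v$, $\dot v=x$. Let $e=1/r$ for a time $\pi\sqrt r/2$, and then $e=1$ for a time $\pi/2$. Each phase is a quarter of an oscillation. So over the total time $P$, the solution map is $\mathrm{diag}(-\sqrt r,-1/\sqrt r)$. This matrix has an open neighborhood $\mathcal N$ in which every matrix $A$ has one expanding and one contracting eigenvector, close to $(1,0)$ and $(0,1)$ respectively. For such $A$, the first coordinate of $A^j(1,0)^\top$ is unbounded in $j$.

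Replace $e$ by a $P$-periodic Lipschitz function with values in $[1/r,1]$, close enough in $L^1$ that the solution map stays in $\mathcal N$. Let $K\ge1$ be a Lipschitz constant of $\ln e$. These choices depend only on $r$.

For $h=P/N$, with $N$ a positive integer, take $c=h^2/\eta$ and $H_t=\eta\,e((t-1)h)$. With $v_t=\eta p_{t-1}/h$, the outer form becomes
\[
v_{t+1}=\mu(v_t+hx_t),\qquad x_{t+1}=x_t-e((t-1)h)\,(h^2x_t+hv_{t+1}).
\]
The matrix of this step differs from the matrix of an Euler step of the system by $O(h^2+\gamma)$. So the product of $N$ steps tends to the solution map as $h\to0$ and $\gamma/h\to0$. Hence there is $h_0\in(0,1)$, depending only on $r$, such that the product lies in $\mathcal N$ whenever $h\le h_0$ and $\gamma\le h_0h$.

Choose $N$ so that $h\in[h_1/2,h_1]$, where $h_1=\min\{h_0,\frac\nu{2K},\sqrt{\eta M}\}$. Then $c\le M$ and $H_{t+1}/H_t\le e^{\nu/2}\le1+\nu$. Since $\nu\le1$ and $\eta M\le2$, the step $h$ is at least a constant multiple, depending only on $r$, of each of $\nu\sqrt{\eta M}$ and $\min\{\nu,\eta M\}$. For large $C_r'$, the first bound gives $c\ge M/\kappa=\lambda$, and the second gives $\gamma\le h_0h$.
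\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
\emph{Upper bounds.} Since $2\lambda F\le\|\nabla f\|^2\le2MF$, it suffices to reduce $F$ by a factor $16\kappa$. With $\mu=0$ and $\eta=1/M$, the inner and outer forms are preconditioned gradient descent, and
\[
F_{t+1}\le F_t-\tfrac12\nabla_t^\top H_t\nabla_t\le\Big(1-\frac1{r\kappa}\Big)F_t .
\]
This settles the inner form, and also the outer form when $\nu>1/4$.

In the other cases we apply Theorem~\ref{thm:sc} with $\eta=\frac1{8M}$. For the outer form with $\nu\le1/4$, take $\gamma=\max\{4\nu,(8r\kappa)^{-1/2}\}$. Then $1/\theta=O(\sqrt{r\kappa}+r\nu\kappa)$. For the friction form, take $\gamma=(8r\kappa)^{-1/2}$. Then $r\gamma\le1$ and $1/\theta=O(\sqrt{r\kappa})$.

\emph{Lower bounds.} Take $f(x)=\lambda x^2/2$ and $H_t=\eta$, so that the three forms coincide. Unrolling the update gives
\[
|x_{t+1}-x_t|\le\eta\lambda\min\{t+1,1/\gamma\}\max_{s\le t}|x_s| .
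\]
By induction, $|x_t-x_1|\le|x_1|/2$ as long as $\eta\lambda\min\{t^2,t/\gamma\}\le\frac13$. Therefore, for every form,
\begin{equation}
\label{eq:slow}
T(\eta,\mu)\ge\max\Big\{\sqrt{\frac\kappa{3\eta M}},\ \frac{\gamma\kappa}{3\eta M}\Big\}\ge\sqrt{\frac\kappa6}.
\end{equation}
This is the lower bound for the friction form.

For the inner form, if \eqref{eq:regime} holds, then $T(\eta,\mu)=\infty$ by Theorem~\ref{thm:inner}. Otherwise $\gamma>\eta M/C_r$ or $\eta M<C_r/\kappa$. In both cases \eqref{eq:slow} gives $T(\eta,\mu)=\Omega(\kappa)$.

For the outer form we may assume $\nu\le1$. If $\nu^2\kappa<C_r'$, then $\nu\kappa=O(\sqrt\kappa)$ and \eqref{eq:slow} suffices. If $\gamma>\min\{\nu,\eta M\}/C_r'\ge\nu\eta M/(2C_r')$, then \eqref{eq:slow} gives $T(\eta,\mu)=\Omega(\sqrt\kappa+\nu\kappa)$. In the remaining case, $T(\eta,\mu)=\infty$ by Lemma~\ref{lem:resonance}.
\end{proof}

\end{document}
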